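\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{proposition}[theorem]{\sc Proposition}
\newtheorem{corollary}[theorem]{\sc Corollary}
\numberwithin{equation}{section}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{\bf Example}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cY{\mathcal{Y}}
\def\one{\mathbf{1}}
\def\e{\varepsilon}
\allowdisplaybreaks[1]

\begin{document}

\title[Strong approximation of Mittag-Leffler queues]
{The optimal rate of strong approximation for the Mittag-Leffler GI/GI/1 queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Mittag-Leffler queues, fractional Poisson process, inverse stable subordinator, strong approximation, renewal processes with infinite mean, Wasserstein distance}
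\subjclass[2020]{Primary: 60K25, 60F17, Secondary: 60F15, 60K05}

\begin{abstract}
The length of the Mittag-Leffler GI/GI/1 queue of Butt, Georgiou and Scalas is the reflected difference of two independent fractional Poisson processes. For all tail indices $\alpha_1,\alpha_2\in(0,1)$ and all rates, we couple it with a reflected difference of inverse stable subordinators so that the error up to time $t$ is $O(\log t)$, and we prove that no coupling has error $o(\log t)$. The usual time-change coupling has polynomial error. It follows that the Wasserstein distance, for the uniform norm, in the functional limit theorem for the queue has exact order $t^{-\alpha}\log t$ if $\alpha_1=\alpha_2=\alpha$, and $t^{-|\alpha_1-\alpha_2|}$ otherwise. The upper bound comes from a Koml\'os--Major--Tusn\'ady theorem for renewal processes with infinite mean, which we prove under second order conditions on the density and the Laplace transform of the inter-event times.
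\end{abstract}
\maketitle

\section{Introduction}
Queues whose inter-event times have no mean cannot be approximated by a deterministic fluid, because their length is random at leading order. The most tractable examples have Mittag-Leffler inter-event times. A time-changed M/M/1 queue of this kind was introduced in \cite{CPP}. Butt, Georgiou and Scalas \cite{BGS} compared it with two further models. One of these, their Mittag-Leffler GI/GI/1 queue, is driven by two independent fractional Poisson processes, and they proved a functional limit theorem for its length in terms of inverse stable subordinators. Scaling limits for related models were later found in \cite{AC}, where this queue is called \emph{restless}, and a multiclass version is treated in \cite{GSV}.

The limit theorem of \cite{BGS} comes without a rate, but there is a natural candidate. A fractional Poisson process of index $\alpha$ is a Poisson process run with an inverse stable clock \cite{MNV}. Its distance from that clock at time $t$ has order $t^{\alpha/2}$, and Georgiou, Scalas and Vysotsky \cite[Theorem 2.7 and Corollary 2.10]{GSV} proved functional central limit theorems on this scale. One might therefore expect $t^{\alpha/2}$ to be the true size of the error.

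In this article we show that the true size is $\log t$. The Poisson noise can be absorbed almost entirely by passing to a different copy of the clock. A matching lower bound, valid for every coupling, shows that nothing more can be gained. Together these determine the exact rate in the limit theorem of \cite{BGS} in all three of its regimes.

For random walks with exponential moments, logarithmic error is the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT}, extended to vectors by Zaitsev \cite{Zai}. Versions for renewal and cumulative processes with finite mean are in \cite{CHS,BS}. With infinite mean, Fisher and Talet \cite{FT1,FT2} proved almost sure invariance principles on the whole stable domain of attraction; there the error is negligible against the process itself, in the sense of logarithmic density or average. Some special renewal processes of index $1/2$, such as the running maximum of a simple random walk, inherit a logarithmic error from \cite{KMT}. Outside such cases we know of no earlier logarithmic approximation with infinite mean. Theorem \ref{thm:renewal} provides one for every $\alpha\in(0,1)$, under two second order conditions on the inter-event law.

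The main step compares two compound Poisson processes. We write the difference of their L\'evy measures as a sum, over dyadic jump sizes, of third order differences. In each of these, one difference is spent on moving a jump, and the other two are integrated by parts. Several ingredients are borrowed. The dyadic scheme, with an error that is a sum of squares along nested intervals, follows \cite{KMT}. Integration by parts was used to obtain strong embeddings by Chatterjee \cite{Cha}. Bounding a transport cost through a flow is standard in matching problems \cite{AST}. The lower bound adapts the comparison of short increments due to B\'artfai \cite{Bar} and Erd\H{o}s and R\'enyi \cite{ER}.

\subsection{Structure of the article} Section \ref{sec:prelim} defines the models and Section \ref{sec:results} states the results. Section \ref{sec:cp} contains the comparison of compound Poisson processes. Section \ref{sec:renewal} extends it to renewal processes. The queues, including the lower bound, are treated in Section \ref{sec:queue}. Two routine arguments are left to Appendix \ref{sec:A}.

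\section{Preliminaries}\label{sec:prelim}

Throughout, $\ell(x)=\log(e+x)$. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{The models} For $\alpha\in(0,1)$ let $\sigma_\alpha$ be the stable subordinator with $\E e^{-s\sigma_\alpha(v)}=e^{-vs^\alpha}$, and let $Y_\alpha(t)=\inf\{v:\sigma_\alpha(v)>t\}$. The process $Y_\alpha$ is self-similar with index $\alpha$, has all moments, and $\E Y_\alpha(t)=t^\alpha/\Gamma(1+\alpha)$. A Mittag-Leffler variable $X_{\alpha,\lambda}$ satisfies
\[
\P\{X_{\alpha,\lambda}>x\}=E_{\alpha,1}(-\lambda^\alpha x^\alpha),\qquad \E e^{-sX_{\alpha,\lambda}}=\frac{\lambda^\alpha}{\lambda^\alpha+s^\alpha}.
\]
Its survival function is completely monotone, hence log-convex \cite{GKMR}. The fractional Poisson process $N^{(\alpha)}_\lambda$ is the renewal counting process with these inter-event times.

Let $\Phi(f)(t)=f(t)-\inf_{s\le t}f(s)$ be the reflection map. The length of the \emph{Mittag-Leffler GI/GI/1 queue} of \cite{BGS}, and its continuous counterpart, are
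\be\label{eq:LZ}
L=\Phi\big(N^{(\alpha_1)}_\lambda-N^{(\alpha_2)}_\mu\big),\qquad
Z=\Phi\big(\lambda^{\alpha_1}Y_{\alpha_1}-\mu^{\alpha_2}\widetilde Y_{\alpha_2}\big).
\ee
In each bracket the two processes are independent. Put $\gamma=\alpha_1\vee\alpha_2$. By \cite[Theorem 3.6]{BGS}, $t^{-\gamma}L(t\,\cdot)$ converges weakly as $t\to\infty$ to
\[
Z_\infty=\begin{cases}\lambda^{\alpha_1}Y_{\alpha_1},&\alpha_1>\alpha_2,\\ 0,&\alpha_1<\alpha_2,\\ Z,&\alpha_1=\alpha_2.\end{cases}
\]

The \emph{time fractional queue} (Model 1 of \cite{BGS}) is $L^{(1)}(t)=Q_{N^{(\alpha)}_\lambda(t)}$. Here $Q$ is an independent Markov chain started at $0$. It moves from $0$ to $1$, and from $k\ge1$ to $k+1$ or $k-1$ with probabilities $p$ and $1-p$.

\subsection{A distance between counting processes} Let $\cY$ be the set of nondecreasing right-continuous maps $y:[0,\infty)\to[0,\infty]$, with the metric $\int_0^\infty e^{-t}|\arctan y(t)-\arctan y'(t)|\,dt$. It is compact by Helly's theorem. Define
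\[
h(v)=\int_0^v\frac{dw}{\ell(w)},\qquad d_n(y,y')=\sup_{t\ge0}\big|h(y(t)\wedge n)-h(y'(t)\wedge n)\big|,\qquad d=\sup_n d_n .
\]
The pseudo-metrics $d_n$ increase with $n$. They are lower semicontinuous, since by right-continuity the supremum over $t$ is an essential supremum.

For random elements of $\cY$, write $Y\approx Y'$ if their laws have a coupling with $\E\, d(Y,Y')<\infty$. By the gluing lemma this relation is transitive. The next lemma is proved in Appendix \ref{sec:A}.

\begin{lemma}\label{lem:dual}
\begin{enumerate}
\item Suppose there is a constant $C$ such that $\E\Psi(Y)-\E\Psi(Y')\le C$ for every $n$ and every bounded Borel $\Psi$ that is $1$-Lipschitz for $d_n$. Then $Y\approx Y'$.
\item Suppose $Y\approx Y'$ and $\E Y(t)^2+\E Y'(t)^2\le C(1+t)^{2\alpha}$ with $\alpha<1$. Then there is a coupling with $\E\sup_t|Y(t)-Y'(t)|/\ell(t)<\infty$.
\end{enumerate}
\end{lemma}

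\section{Results}\label{sec:results}

\subsection{The Mittag-Leffler GI/GI/1 queue} In this subsection $\alpha_1,\alpha_2\in(0,1)$ and $\lambda,\mu>0$ are arbitrary, and $L$ and $Z$ are given by \eqref{eq:LZ}.

\begin{theorem}[Strong approximation]\label{thm:upper}
There is a coupling of $L$ and $Z$ such that
\[
\E\,\sup_{t\ge0}\frac{|L(t)-Z(t)|}{\log(e+t)}<\infty .
\]
In particular $\sup_{s\le t}|L(s)-Z(s)|=O(\log t)$, almost surely and in mean.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
There are $c,C>0$ such that, for every coupling of $L$ and $Z$ and every $t\ge2$,
\be\label{eq:lower}
\P\Big\{\sup_{s\le t}|L(s)-Z(s)|<c\log t\Big\}\le Ct^{-\alpha_1/3}.
\ee
Consequently $\varliminf_{t\to\infty}\sup_{s\le t}|L(s)-Z(s)|/\log t\ge c$ almost surely, in every coupling.
\end{theorem}

The speed of convergence in the limit theorem is measured by the Wasserstein distance
\[
\mathcal W(t)=\inf\,\E\sup_{0\le\tau\le1}\big|t^{-\gamma}L(t\tau)-Z_\infty(\tau)\big|,
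\]
where the infimum is over all couplings.

\begin{corollary}[Exact rates]\label{cor:rates}
As $t\to\infty$,
\[
\mathcal W(t)\asymp\begin{cases}t^{-\alpha}\log t,&\alpha_1=\alpha_2=\alpha,\\ t^{-|\alpha_1-\alpha_2|},&\alpha_1\ne\alpha_2.\end{cases}
\]
\end{corollary}

\subsection{The fractional Poisson process and the time fractional queue}

\begin{theorem}\label{thm:model1}
Let $\alpha\in(0,1)$, $\lambda>0$ and $p\in(1/2,1]$. Theorems \ref{thm:upper} and \ref{thm:lower} hold with $(L,Z,\alpha_1)$ replaced by $(L^{(1)},(2p-1)\lambda^\alpha Y_\alpha,\alpha)$. In particular, taking $p=1$, the best possible error between $N^{(\alpha)}_\lambda$ and $\lambda^\alpha Y_\alpha$ has order $\log t$.
\end{theorem}

\subsection{Renewal processes with infinite mean} Fix $\alpha\in(0,1)$ and $b>0$, and put $c_\alpha=\alpha/\Gamma(1-\alpha)$. We consider random variables $X>0$ whose law has a density $f$ on some half-line $(x_*,\infty)$, with
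\begin{align}
f(x)&=b\,c_\alpha x^{-1-\alpha}+O(x^{-1-2\alpha}),&& x\to\infty,\label{H1}\\
\E e^{-sX}&=1-bs^\alpha+O(s^{2\alpha}),&& s\downarrow0.\label{H2}
\end{align}

\begin{theorem}\label{thm:renewal}
Let $N$ be a renewal counting process whose inter-event times satisfy \eqref{H1} and \eqref{H2}. There is a coupling of $N$ and $Y_\alpha$ such that
\be\label{eq:kmt}
\E\,\sup_{t\ge0}\frac{|N(t)-b^{-1}Y_\alpha(t)|}{\log(e+t)}<\infty .
\ee
\end{theorem}

\begin{example}\label{ex:sub}
Let $\zeta>0$ be independent of $\sigma_\alpha$, with $\E\zeta^2<\infty$. Then $X=\sigma_\alpha(\zeta)$ satisfies both conditions with $b=\E\zeta$.

Indeed, \eqref{H2} follows from $\E e^{-sX}=\E e^{-\zeta s^\alpha}$. The density of $\sigma_\alpha(1)$ is bounded, so its series expansion \cite[XVII.6]{Fel} shows that it equals $c_\alpha x^{-1-\alpha}+O(x^{-1-2\alpha})$ uniformly in $x>0$. By scaling, $\sigma_\alpha(v)$ has density $vc_\alpha x^{-1-\alpha}+O(v^2x^{-1-2\alpha})$ uniformly in $v$ and $x$. This gives \eqref{H1}.

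If $\zeta$ is exponential with mean $\lambda^{-\alpha}$, then $X$ has the law of $X_{\alpha,\lambda}$.
\end{example}

\begin{remark}\label{rem:nec}
Condition \eqref{H2} is necessary up to a logarithm. If \eqref{eq:kmt} holds, then $\E N(t)=b^{-1}\E Y_\alpha(t)+O(\ell(t))$. Laplace transforms give $(1-\E e^{-sX})^{-1}=b^{-1}s^{-\alpha}+O(\log(1/s))$, and hence
\[
\E e^{-sX}=1-bs^\alpha+O\big(s^{2\alpha}\log(1/s)\big).
\]
For the Pareto law $\P\{X>x\}=x^{-\alpha}$, $x\ge1$, one has $1-\E e^{-sX}=\Gamma(1-\alpha)s^\alpha-\frac{\alpha}{1-\alpha}s+O(s^2)$. So for this law \eqref{eq:kmt} can be achieved if and only if $\alpha\le1/2$. We make no claim that \eqref{H1} is necessary. \qed
\end{remark}

\section{Compound Poisson processes}\label{sec:cp}

For an integrable function $f$ on $(0,\infty)$ put
\[
\varphi_f(s)=\int_0^\infty(1-e^{-sx})f(x)\,dx,\qquad [f]=f(x)\,dx-\Big(\int f\Big)\delta_0 .
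\]
The signed measure $[f]$ has Laplace transform $-\varphi_f$. With $\alpha$ and $b$ fixed, call a function $\nu$ \emph{admissible} if
\be\label{eq:adm}
c(1+x)^{-1-\alpha}\le\nu(x)\le C(1+x)^{-1-\alpha}\quad\text{for all }x>0,
\ee
if $\nu$ satisfies \eqref{H1}, and if $\varphi_\nu(s)=bs^\alpha+O(s^{2\alpha})$ as $s\downarrow0$.

Let $\omega=\sum_i\delta_{(v_i,x_i)}$ be a configuration of points with \emph{positions} $v_i\ge0$ and \emph{sizes} $x_i>0$. Set
\[
Y_\omega(t)=\inf\Big\{v:\sum_{v_i\le v}x_i>t\Big\}.
\]
When $\omega$ is a Poisson process with intensity $dv\,\nu(x)dx$ we write $Y^\nu$ for $Y_\omega$. This is the inverse of the compound Poisson process with L\'evy density $\nu$.

\begin{proposition}\label{prop:cp}
If $\nu_0$ and $\nu_1$ are admissible, then $Y^{\nu_0}\approx Y^{\nu_1}$.
\end{proposition}

In this section, constants depend only on $\alpha$, $\nu_0$ and $\nu_1$.

\subsection{A decomposition over jump sizes} Let $\eta=\nu_1-\nu_0$. For $j\ge0$ put
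\[
r_j=2^{-j\alpha},\qquad \kappa_j(x)=2^{-j}\exp(-2^{-j}x).
\]
Jumps of size about $2^j$ occur at a rate of order $r_j$. On this scale the two L\'evy measures differ by a third order difference of weight $r_j^2$, in the following sense.

\begin{lemma}\label{lem:decomp}
There are functions $\theta_j$ with $|\theta_j|\le Cr_j^2\kappa_j$ such that, in total variation,
\[
[\eta]=\sum_{j\ge0}[\theta_j]*[\kappa_j]*[\kappa_j].
\]
\end{lemma}

\begin{proof}
Admissibility gives $|\eta(x)|\le C(1+x)^{-1-2\alpha}$ and $\varphi_\eta(s)=O(s^{2\alpha})$. Define $\Theta$ by $\Theta(0)=\Theta'(0)=0$ and $\Theta''(x)=-\int_x^\infty\eta$. Then $\Theta'''=\eta$ almost everywhere, and $\Theta'(x)=-x\int(1\wedge \frac yx)\eta(y)\,dy$. Since $|1\wedge z-(1-e^{-z})|\le1\wedge z^2$, for $x\ge1$ we have
\[
|\Theta'(x)|\le x|\varphi_\eta(1/x)|+x\int\Big(1\wedge\frac{y^2}{x^2}\Big)|\eta(y)|\,dy\le Cx^{1-2\alpha}.
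\]
Therefore $|\Theta^{(m)}(x)|\le C(1+x)^{2-2\alpha-m}$ for $m=0,1,2,3$.

Take a smooth partition of unity $(\chi_j)_{j\ge0}$ on $[0,\infty)$, with $\chi_0$ supported in $[0,2]$, $\chi_j$ supported in $[2^{j-1},2^{j+1}]$ for $j\ge1$, and $|\chi_j^{(m)}|\le C2^{-jm}$ for $m\le3$. Put $\Theta_j=\chi_j\Theta$ and
\[
\theta_j=\Theta_j'''+2\cdot2^{-j}\Theta_j''+2^{-2j}\Theta_j' .
\]
By the Leibniz rule, each of the three terms is bounded in absolute value by $C2^{-j(1+2\alpha)}\one_{[0,2^{j+1}]}\le Cr_j^2\kappa_j$.

Let $\widehat\Theta_j$ be the Laplace transform of $\Theta_j$. As $\Theta_j(0)=\Theta_j'(0)=0$, the measure $[\Theta_j^{(m)}]$ has transform $s^m\widehat\Theta_j(s)$ for $m=1,2,3$. So $[\theta_j]$ has transform $s(s+2^{-j})^2\widehat\Theta_j(s)$, while $[\kappa_j]$ has transform $-s/(s+2^{-j})$. Hence $[\theta_j]*[\kappa_j]*[\kappa_j]=[\Theta_j''']$. Finally, $\sum_j\Theta_j'''=\eta$ in $L^1$.
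\end{proof}

\subsection{Test functions} Fix $n$ and a function $\Psi$ as in Lemma \ref{lem:dual}(1), and let $G(\omega)=\Psi(Y_\omega)$. Two properties follow directly from the definition of $Y_\omega$.
\begin{enumerate}
\item[(G1)] $G(\omega)$ depends only on the restriction of the measure $\sum_ix_i\delta_{v_i}$ to $[0,n)$. In particular, points with a common position act as one point whose size is the sum of their sizes.
\item[(G2)] If each point moves from $v_i$ to $v_i'$ and keeps its size, then $G$ changes by at most $\sup_i|h(v_i)-h(v_i')|$.
\end{enumerate}
Thus $v\mapsto G(\omega+\delta_{(v,x)})$ is $1$-Lipschitz, and constant on $[n,\infty)$. Let $g(v,x,\omega)\in[0,1]$ be the absolute value of its derivative, set to $0$ where the derivative does not exist.

From now on $\omega$ is Poisson with intensity $dv\,\nu(x)dx$, where $\nu=\nu_0+\tau\eta$ and $\tau\in[0,1]$. The bounds \eqref{eq:adm} hold uniformly in $\tau$.

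Condition on the number and the sizes of the points in $[0,n)$. Their positions are then independent and uniform, and $G$ is a Lipschitz function of them. By Rademacher's theorem it is almost surely differentiable. Moving the $i$-th point at velocity $\pm\ell(v_i)$ and using (G2), we find $\sum_i\ell(v_i)|\partial G/\partial v_i|\le1$. The Mecke formula \cite[Theorem 4.1]{LP} turns this into
\be\label{eq:grad}
\int_0^\infty\!\!\int_0^\infty\ell(v)\,\E g(v,x,\omega)\,\nu(x)\,dx\,dv\le1 .
\ee

For an integrable $f$, a probability measure $m$ on $[0,\infty)$ and a bounded functional $H$, define
\[
D^f_mH(\omega)=\iint\big(H(\omega+\delta_{(v,x)})-H(\omega)\big)f(x)\,dx\,m(dv).
\]
These operators commute. In the subscript, a point stands for its Dirac mass and an interval for its uniform law.

\subsection{The main estimate}

\begin{lemma}\label{lem:main}
Fix $j$ and write $r=r_j$, $\kappa=\kappa_j$ and $\bar g(v)=\int g(v,x,\omega)\kappa(x)\,dx$. If $|f_1|,|f_2|,|f_3|\le\kappa$, then
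\[
r^2\Big|\int_0^n\E\big[D^{f_1}_wD^{f_2}_wD^{f_3}_wG\big]dw\Big|\le Cr\int_0^\infty\ell(v)\,\E\bar g(v)\,dv+Cr^{1/2}\ell(1/r).
\]
The constant does not depend on $j,n,\tau,\Psi$ or the $f_i$.
\end{lemma}

\begin{proof}
Write $D^i_m=D^{f_i}_m$ and $P_m=D^1_mD^2_mD^3_m$. We use the identity
\be\label{eq:tele}
P_m-P_{m'}=D^2_mD^3_m(D^1_m-D^1_{m'})+D^1_{m'}D^3_m(D^2_m-D^2_{m'})+D^1_{m'}D^2_{m'}(D^3_m-D^3_{m'}).
\ee
Integration by parts in the position of the added point gives
\be\label{eq:flow}
|(D^i_m-D^i_{m'})G|\le\int_0^\infty\big|m[0,v]-m'[0,v]\big|\,\bar g(v)\,dv .
\ee

\smallskip\noindent\textbf{Step 1: A dyadic scheme.} Choose $M\ge n$ with $rM\ge2\ell(M)$, and let $R=[0,M)$. Starting from $R$, bisect an interval $I$ whenever $r|I|\ge2\ell(\sup I)$. The procedure terminates, and we call the final intervals \emph{leaves}. Since $P_wG=0$ for $w\ge n$, telescoping gives
\be\label{eq:tree}
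\begin{split}
\int_0^nP_wG\,dw={}&\sum_{J\text{ leaf}}\int_J(P_w-P_J)G\,dw\\
&+\sum_{I\text{ bisected}}\ \sum_{I'\text{ half of }I}|I'|(P_{I'}-P_I)G+M(P_R-P_M)G .
\end{split}
\ee

For $v\in R$, let $I_0\subset I_1\subset\dots\subset I_K=R$ be the intervals of the scheme that contain $v$. Put $a=a(v)=r|I_0|$ and $a_k=r|I_k|=2^ka$. Then
\be\label{eq:a}
\ell(v)\le a\le8\ell(v+1/r).
\ee
The lower bound holds because $I_1$ was bisected; in particular $a\ge1$. Because $I_0$ was not bisected, $a<2\ell(v+a/r)\le2\log a+2\ell(v+1/r)$. The upper bound now follows from $\log a\le a/e$.

\smallskip\noindent\textbf{Step 2: Bisected intervals.} By \eqref{eq:adm}, the function $\rho=r(\kappa+\kappa*\kappa)/\nu$ is bounded uniformly in $j$. For an interval $I$ set
\[
A(I)=\sum_{(w,x)\in\omega,\,w\in I}\rho(x),\qquad U_i(I)=\sum_{(w,x)\in\omega,\,w\in I}\frac{rf_i(x)}{\nu(x)}-r|I|\int f_i .
\]
Then $\E A(I)=2r|I|$ and $\E U_i(I)=0$. For bounded $H$, the bivariate Mecke formula \cite[Theorem 4.4]{LP} gives
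\be\label{eq:mecke}
\E\big[D^i_{I'}D^l_{I''}H\big]=\frac1{r^2|I'||I''|}\,\E\Big[H\Big(U_i(I')U_l(I'')-\sum_{\substack{(w,x)\in\omega\\ w\in I'\cap I''}}\frac{r^2f_i(x)f_l(x)}{\nu(x)^2}\Big)\Big].
\ee
Suppose each of $I',I''$ is either $I$ or a half of $I$. Then the right-hand side is at most $C\,\E[|H|B(I)]/(r|I|)$ in absolute value, where
\[
B(I)=\frac1{r|I|}\Big(A(I)+\sum_{i=1}^3\ \sum_{I'\text{ half of }I}U_i(I')^2\Big).
\]

For the pairs $(m,m')=(I',I)$ in \eqref{eq:tree}, the kernel in \eqref{eq:flow} is at most $2\min(1,v/|I|)\one_I(v)$. The same is true for the pair $(R,M)$, with $I=R$. Apply \eqref{eq:tele}, then \eqref{eq:mecke} with $H$ equal to one of the functionals $(D^i_m-D^i_{m'})G$, and then \eqref{eq:flow}. After taking expectations and multiplying by $r^2$, the terms of \eqref{eq:tree} that belong to a bisected interval $I$ are bounded in absolute value by
\be\label{eq:inner}
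Cr\int_I\min(1,v/|I|)\,\E[\bar g(v)B(I)]\,dv .
\ee
For $I=R$ this includes the last term of \eqref{eq:tree}.

\smallskip\noindent\textbf{Step 3: Leaves.} Let $J$ be a leaf, $a=r|J|$ and $H=\int_J\bar g(v)\,dv$. By \eqref{eq:flow}, $|(D^i_w-D^i_J)G|\le H$ for all $w\in J$. Let $T_m=D^\kappa_m+1$ be the positive operator that adds one point with law $m(dv)\kappa(x)dx$. We have $|D^i_mH'|\le(T_m+1)|H'|$ for every bounded $H'$. So \eqref{eq:tele} gives
\[
\Big|\int_J(P_w-P_J)G\,dw\Big|\le\int_J(T_w+1)^2H\,dw+2|J|(T_J+1)^2H .
\]
By (G1), $T_w^2$ acts on $H$ by adding a single point at $w$ whose size has density $\kappa*\kappa$. The Mecke formulas therefore bound the expectation of the first term by $\E[H(|J|+2A(J)/r)]$, and that of the second by $2|J|\,\E[H(1+A(J)/a)^2]$. After multiplication by $r^2$, the leaf contributes at most
\be\label{eq:leaf}
Cr\int_J\E\big[\bar g(v)\,a(1+A(J)/a)^2\big]dv .
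\ee

Put $\beta_k=\min(1,v/|I_k|)$. Summing \eqref{eq:inner} and \eqref{eq:leaf}, we see that the left-hand side in the lemma is at most
\be\label{eq:W}
Cr\int_R\E[\bar g(v)W(v)]\,dv,\qquad W(v)=a\Big(1+\frac{A(I_0)}a\Big)^2+\sum_{k=1}^K\beta_kB(I_k).
\ee

\smallskip\noindent\textbf{Step 4: The size of $W(v)$.} Write $\|\cdot\|_q$ for the $L^q(\P)$ norm. We claim that
\be\label{eq:Wnorm}
\|W(v)\|_a\le C_1a .
\ee
Since $|I_k|\ge2^k$, we have $\sum_{k=0}^K\beta_k\le C\ell(v)\le Ca$.

Let $V$ be $U_i(I)$ or $A(I)-\E A(I)$, where $r|I|\le a_k$. This is a centred Poisson sum with uniformly bounded summands and variance at most $Ca_k$. Bernstein's inequality gives $\P\{|V|>y\}\le2\exp(-c\min(y^2/a_k,y))$. As $a\le a_k$, it follows that
\be\label{eq:bern}
\|V\|_{4a}\le C\sqrt{aa_k}.
\ee
In particular $\|A(I_k)\|_{2a}\le Ca_k$. So the first term of $W(v)$ and the terms $\beta_kA(I_k)/a_k$ have total $L^a$ norm at most $Ca$.

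For the remaining terms fix $i$, and put $V_0=U_i(I_0)$ and $V_l=U_i(I_l\setminus I_{l-1})$. These variables are independent. By the Cauchy--Schwarz inequality,
\[
U_i(I_{k-1})^2+V_k^2\le\Big(\sum_{l\le k}|V_l|\Big)^2\le C\sum_{l\le k}2^{(k-l)/2}V_l^2 .
\]
As $\beta_k$ is nonincreasing and $a_k=2^{k-l}a_l$, we obtain
\[
\sum_{k=1}^K\beta_k\frac{U_i(I_{k-1})^2+V_k^2}{a_k}\le C\sum_{l=0}^K\beta_l\frac{V_l^2}{a_l}\le C\sum_{l=0}^K\beta_l\xi_l+C\sum_{l=0}^K\frac{V_l^4}{a_l^3},
\]
where $\xi_l=\min(V_l^2/a_l,\,a_l)$. By \eqref{eq:bern}, $\|V_l^4/a_l^3\|_a\le Ca2^{-l}$, so the last sum has norm at most $Ca$.

The $\xi_l$ are independent, and $\P\{\xi_l>y\}\le2e^{-cy}$. Hence $\E e^{c'\xi_l}\le C$ for some $c'>0$. Since $\beta_l\le1$, Jensen's inequality yields
\[
\E\exp\Big(c'\sum_l\beta_l\xi_l\Big)\le C^{\sum_l\beta_l}\le e^{Ca}.
\]
Thus $\|\sum_l\beta_l\xi_l\|_a\le Ca$, and \eqref{eq:Wnorm} is proved.

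\smallskip\noindent\textbf{Step 5: Conclusion.} Let $C_2=e^3C_1$. By \eqref{eq:Wnorm} and \eqref{eq:a},
\[
\E\big[W(v)\one\{W(v)>C_2a\}\big]\le\frac{\E W(v)^a}{(C_2a)^{a-1}}\le C_2ae^{-3a}\le\frac{C_2}{(e+v)^2}.
\]
Since $\bar g\le1$, it follows that
\[
\E[\bar g(v)W(v)]\le8C_2\,\ell(v+1/r)\,\E\bar g(v)+C_2(e+v)^{-2}.
\]
Insert this in \eqref{eq:W}. The second term contributes $Cr$. In the first term, $\ell(v+1/r)\le2\ell(v)$ when $v\ge r^{-1/2}$. The range $v<r^{-1/2}$ contributes at most $Cr^{1/2}\ell(1/r)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cp}]
Write $\E_\tau$ for the expectation when $\nu=\nu_0+\tau\eta$. The bounded functional $G$ depends only on a Poisson process of finite intensity. Expand $\E_\tau G$ according to the number of points and differentiate term by term. This gives
\[
\frac d{d\tau}\E_\tau G=\int_0^n\E_\tau[D^\eta_wG]\,dw .
\]
With the convention that a point of size $0$ has no effect, $D^f_wG(\omega)=\int G(\omega+\delta_{(w,x)})\,[f](dx)$. By (G1), composing such operators at a common position $w$ amounts to convolving the measures $[f]$. Lemma \ref{lem:decomp} therefore gives the uniformly convergent expansion
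\[
D^\eta_wG=\sum_{j\ge0}D^{\theta_j}_wD^{\kappa_j}_wD^{\kappa_j}_wG .
\]
Apply Lemma \ref{lem:main} with $f_1=\theta_j/(Cr_j^2)$ and $f_2=f_3=\kappa_j$, and sum over $j$:
\[
\Big|\frac d{d\tau}\E_\tau G\Big|\le C\iint\ell(v)\,\E_\tau g(v,x,\omega)\sum_jr_j\kappa_j(x)\,dx\,dv+C\sum_jr_j^{1/2}\ell(1/r_j).
\]
The last series converges. Moreover $\sum_jr_j\kappa_j(x)\le C(1+x)^{-1-\alpha}\le C\nu(x)$, so \eqref{eq:grad} bounds the integral by a constant. Hence $|\E_1G-\E_0G|\le C$ uniformly in $n$ and $\Psi$, and Lemma \ref{lem:dual}(1) applies.
\end{proof}

\section{Renewal processes}\label{sec:renewal}

We now replace a renewal process by the inverse of a compound Poisson process. The large inter-event times turn out to form a compound Poisson variable exactly. For the small ones we use the following consequence of Zaitsev's theorem, derived in Appendix \ref{sec:A}.

\begin{lemma}\label{lem:zaitsev}
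Let $\mathbf W$ and $\mathbf W'$ be random walks in $\mathbb R^2$, started at $0$. Suppose their steps have a finite exponential moment, the same mean and the same nondegenerate covariance. Then they can be coupled so that $\E\sup_k|\mathbf W_k-\mathbf W'_k|/\ell(k)<\infty$.
\end{lemma}

\begin{lemma}\label{lem:reduce}
Under \eqref{H1} and \eqref{H2} there is an admissible $\nu$ with $N\approx Y^\nu$.
\end{lemma}

\begin{proof}
\textbf{Step 1: The large times.} Take $x_0$ large. Let $q=\P\{X>x_0\}$, let $B$ have the law of $X$ given $X\le x_0$, and let $m=\E B>0$. Since $m=O(x_0^{1-\alpha})$, we may assume that $m\le x_0/2$. We may also assume that $q<1/2$ and $\operatorname{Var}B>0$. Put
\[
u(x)=f(x+m)\one\{x>x_0-m\},\qquad w=\frac u{1-q},
\]
so that $\int u=q$. For $x>x_0-m$, $u(x)$ is comparable to $x^{-1-\alpha}$, with constants independent of $x_0$. Hence
\[
u*u(x)=2\int_0^{x/2}u(x-y)u(y)\,dy\le Cq\,u(x)\quad\text{for all }x>0,
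\]
with $C$ independent of $x_0$. Fix $x_0$ so large that $w*w\le w/2$. Then $w^{*k}\le2^{1-k}w$, so the function
\[
\nu_{\rm L}=\sum_{k\ge1}\frac{(-1)^{k+1}}k\,w^{*k}
\]
lies between $w/2$ and $3w/2$. Its Laplace transform is $\log(1+\widehat w)$, and therefore
\be\label{eq:ID}
\exp(-\varphi_{\nu_{\rm L}})=1-q+\widehat u=1-\varphi_u .
\ee

We check that $\nu_{\rm L}$ satisfies \eqref{H1}. The function $u$ does, so it is enough to bound $\e=\nu_{\rm L}-u$. On $(0,\infty)$ the measure $[u]*[u]$ has the bounded density
\[
z(x)=2\int_0^{x/2}\big(u(x-y)-u(x)\big)u(y)\,dy-2u(x)\int_{x/2}^\infty u .
\]
For large $x$ and $y\le x/2$, \eqref{H1} gives $u(x-y)-u(x)=O(yx^{-2-\alpha}+x^{-1-2\alpha})$. Hence $z_1(x)=xz(x)$ satisfies $|z_1(x)|\le C(1+x)^{-2\alpha}$. Differentiating \eqref{eq:ID} in $s$ gives
\[
\varphi_\e'=\frac{\varphi_u\varphi_u'}{1-\varphi_u}=-\frac{\widehat z_1}{2(1-q)}\sum_{k\ge0}(-\widehat w)^k .
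\]
Since $\varphi_\e'$ is the Laplace transform of $x\e(x)$, for almost every large $x$ we get
\[
|x\e(x)|\le|z_1(x)|+2\,(|z_1|*w)(x)\le Cx^{-2\alpha}+Cx^{-1-\alpha}\int_0^{x/2}(1+y)^{-2\alpha}dy\le Cx^{-2\alpha}.
\]
This is \eqref{H1} for $\nu_{\rm L}$, after a change on a null set.

\smallskip\noindent\textbf{Step 2: The small times.} Let $\nu_{\rm S}=\delta\one_{(0,x_0]}+\delta'\one_{(0,x_1]}$. Take $\delta>0$ small, and then choose $\delta',x_1>0$ so that
\[
\int x\,\nu_{\rm S}(x)\,dx=m,\qquad\int x^2\nu_{\rm S}(x)\,dx=(1-q)\operatorname{Var}B .
\]
The function $\nu=\nu_{\rm L}+\nu_{\rm S}$ satisfies \eqref{eq:adm} and \eqref{H1}. As $B-m$ is bounded and centred, $\E e^{-sX}=e^{-sm}(1-\varphi_u(s)+O(s^2))$. So by \eqref{eq:ID} and \eqref{H2},
\[
\varphi_\nu(s)=-\log(1-\varphi_u(s))+ms+O(s^2)=-\log\E e^{-sX}+O(s^2)=bs^\alpha+O(s^{2\alpha}).
\]
Thus $\nu$ is admissible.

\smallskip\noindent\textbf{Step 3: The coupling.} Let $I$ be Bernoulli$(q)$ and let $B'$ be compound Poisson with L\'evy density $\nu_{\rm S}$, with $I,B,B'$ independent. The vectors
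\[
\big(I,\ m+(1-I)(B-m)\big)\qquad\text{and}\qquad(I,B')
\]
have nonnegative coordinates and exponential moments. Both have mean $(q,m)$ and covariance $\operatorname{diag}(q(1-q),(1-q)\operatorname{Var}B)$. Couple the corresponding walks $(K_k,R_k)$ and $(K'_k,R'_k)$ by Lemma \ref{lem:zaitsev}. Let $H_1,H_2,\dots$ be i.i.d.\ with density $u/q$, independent of the coupled pair, and put
\[
S_k=R_k+\sum_{i\le K_k}H_i,\qquad S'_k=R'_k+\sum_{i\le K'_k}H_i .
\]
The walk $S$ has steps distributed as $X$, so we may take $N(t)=\max\{k:S_k\le t\}$. By \eqref{eq:ID}, $S'$ has the law of the compound Poisson process with L\'evy density $\nu$ at integer times. Hence $N'(t)=\max\{k:S'_k\le t\}$ is within distance $1$ of a copy of $Y^\nu$. It remains to bound $d(N,N')$.

Let $c_0=(q\wedge m)/2$, and let $V$ be any of the four walks $K,R,K',R'$. By Lundberg's inequality, $\sup_{l\ge0}(c_0l-V_{k+l}+V_k)$ has an exponential tail, uniformly in $k$. A union bound shows that these suprema, divided by $\ell(k)$, have an integrable supremum over $k$. Together with Lemma \ref{lem:zaitsev}, this gives an integrable $\Lambda\ge0$ with the following property. Whenever $l\ge\Lambda\ell(k)$, both coordinates of either walk at time $k+l$ are at least those of the other walk at time $k$. For such $l$,
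\[
S'_{k+l}\ge S_k\qquad\text{and}\qquad S_{k+l}\ge S'_k .
\]
Take $k=N(t)\wedge N'(t)+1$. We get $|N(t)-N'(t)|\le(1+2\Lambda)\,\ell(N(t)\wedge N'(t))$ for all $t$, and so $d(N,N')\le1+2\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:renewal}]
The renewal process $N_0(t)=\max\{k:\sigma_\alpha(bk)\le t\}$ satisfies $|N_0-b^{-1}Y_\alpha|\le1$. By Example \ref{ex:sub} with $\zeta=b$, Lemma \ref{lem:reduce} applies to $N_0$ as well as to $N$. With Proposition \ref{prop:cp} we obtain, for suitable admissible $\nu_0$ and $\nu_1$,
\[
N\approx Y^{\nu_1}\approx Y^{\nu_0}\approx N_0\approx b^{-1}Y_\alpha .
\]
Also $\P\{N(t)\ge k\}\le\exp(-k\P\{X>t\})$, which gives $\E N(t)^2\le C(1+t)^{2\alpha}$. The same bound holds for $Y_\alpha$ by self-similarity. Now apply Lemma \ref{lem:dual}(2).
\end{proof}

\section{The queues}\label{sec:queue}

\subsection{Upper and lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
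By Example \ref{ex:sub}, Theorem \ref{thm:renewal} applies to the arrival process and to the departure process. Take the two couplings independently. The claim follows from
\[
|\Phi(f)(t)-\Phi(\tilde f)(t)|\le2\sup_{s\le t}|f(s)-\tilde f(s)|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We show that $L$ has a short burst which $Z$ cannot follow. Write $\alpha=\alpha_1$. For $\delta>0$ put
\[
\pi_\delta=\P\{X_{\alpha,\lambda}\le\delta\},\qquad c_1=\frac{\alpha}{8\log(1/\pi_\delta)}.
\]
As $\delta\to0$ we have $\pi_\delta\sim(\lambda\delta)^\alpha/\Gamma(1+\alpha)$. So we can fix $\delta$ with $c_1((\lambda\delta)^{-\alpha}-4)\ge2$. For large $t$ let $k=\lfloor c_1\log t\rfloor$ and $w=2k\delta$.

\smallskip\noindent\textbf{Increments of $Z$.} For $s<s'$, the definition of $\Phi$ gives $Z(s')-Z(s)\le\lambda^\alpha(Y_\alpha(s')-Y_\alpha(s))$. Apply the strong Markov property of $\sigma_\alpha$ at $Y_\alpha(s)$, and then a Chernoff bound with parameter $1/\delta$:
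\[
\P\{\lambda^\alpha(Y_\alpha(s+2w)-Y_\alpha(s))>k\}\le\P\{\sigma_\alpha(k\lambda^{-\alpha})\le2w\}\le e^{4k-k(\lambda\delta)^{-\alpha}}\le Ct^{-2}.
\]
Take a union bound over the multiples $s$ of $w$ in $[0,t]$. With probability at least $1-C/t$, the process $Z$ rises by at most $k$ on every subinterval of $[0,t]$ of length at most $w$.

\smallskip\noindent\textbf{Increments of $L$.} Let $S_1<S_2<\cdots$ be the arrival times, with $S_0=0$. Call the block $(S_{2k(i-1)},S_{2ki}]$ a \emph{burst} if its $2k$ inter-arrival times are all at most $\delta$ and it contains no event of the departure process. A burst has length at most $w$, and $L$ rises by $2k$ over it.

Let $\bar F$ be the survival function of $X_{\alpha_2,\mu}$. By log-convexity, $\bar F(x+w)/\bar F(x)\ge\bar F(w)$ whatever the age $x$ of the departure process. So, given both processes up to the start of a block, that block is a burst with probability at least
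\[
\pi_\delta^{2k}\,\bar F(w)\ge\frac{c\,t^{-\alpha/4}}{\log t}.
\]
The probability that none of the first $n=\lfloor t^{\alpha/2}\rfloor$ blocks is a burst is thus at most $\exp(-ct^{\alpha/4}/\log t)$. Moreover,
\[
\P\{S_{2kn}>t\}\le C\,\E\big(1-e^{-S_{2kn}/t}\big)\le Ckn\,t^{-\alpha}\le Ct^{-\alpha/3}.
\]
Hence $[0,t]$ contains a burst with probability at least $1-Ct^{-\alpha/3}$.

\smallskip
Each of the two estimates concerns only one marginal, so both hold in every coupling. When both events occur, $L-Z$ rises by at least $k$ over the burst, and therefore $\sup_{s\le t}|L(s)-Z(s)|\ge k/2$. This proves \eqref{eq:lower}. The almost sure statement follows from the Borel--Cantelli lemma along $t=2^i$ and the monotonicity of the supremum.
\end{proof}

\subsection{Exact rates in the limit theorem}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
The process $Z_\infty$ is self-similar with index $\gamma$, so
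\[
t^\gamma\mathcal W(t)=\inf\E\sup_{s\le t}|L(s)-Z_\infty(s)| .
\]
If $\alpha_1=\alpha_2$, then $Z_\infty=Z$, and this quantity has order $\log t$ by Theorem \ref{thm:upper} and \eqref{eq:lower}.

If $\alpha_1\ne\alpha_2$, Theorem \ref{thm:upper} lets us replace $L$ by $Z$ at a cost $O(\log t)$. We must show that the resulting infimum has order $t^{\alpha_1\wedge\alpha_2}$. Write $Y_a=\lambda^{\alpha_1}Y_{\alpha_1}$ and $Y_d=\mu^{\alpha_2}\widetilde Y_{\alpha_2}$. The inequalities $(Y_a-Y_d)^+\le Z\le Y_a$ give the upper bound in both cases.

Suppose $\alpha_1<\alpha_2$, so that $Z_\infty=0$. We have
\[
Z(t)\ge\big(Y_a(t)-Y_a(t/2)\big)\one\{Y_d(t)=Y_d(t/2)\}.
\]
The event in the indicator is independent of $Y_a$, and its probability is positive and does not depend on $t$. So $\E Z(t)\ge ct^{\alpha_1}$.

Suppose $\alpha_1>\alpha_2$. The infimum is at least $\E Y_a(t)-\E Z(t)$, and
\[
Y_a(t)-Z(t)=Y_d(t)-\sup_{s\le t}\big(Y_d(s)-Y_a(s)\big)\ge Y_d(t)-Y_d(t/2)-\big(Y_d(t)-Y_a(t/2)\big)^+ .
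\]
By self-similarity and dominated convergence, the last term has mean $o(t^{\alpha_2})$. The mean of $Y_d(t)-Y_d(t/2)$ is a positive multiple of $t^{\alpha_2}$.
\end{proof}

\subsection{The time fractional queue}

\begin{proof}[Proof of Theorem \ref{thm:model1}]
Write $N=N^{(\alpha)}_\lambda$. Let $\xi$ be a $\pm1$ walk with upward probability $p$, and build $Q$ from it by reversing each downward step attempted at $0$. Since $p>1/2$, the total number of reversals has a geometric tail. Put $\bar\xi_k=\max_{i\le k}\xi_i$. The variable $\bar\xi_k-\xi_k$ also has a geometric tail, uniformly in $k$. Hence $|Q_k-\bar\xi_k|\le\Lambda\ell(k)$ for all $k$, where $\Lambda$ is integrable and independent of $N$.

Next, $\ell(N(t))\le\ell(t)+\sup_sN(s)/(e+s)$. This supremum is integrable, as one sees by summing over dyadic times. It follows that
\[
\E\sup_t|L^{(1)}(t)-\bar\xi_{N(t)}|/\ell(t)<\infty .
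\]

The process $\bar\xi_{N(t)}$ is a renewal process. Its inter-event time has the law of $\sigma_\alpha(\zeta)$, where $\zeta$ is a sum of $T$ independent exponential variables of mean $\lambda^{-\alpha}$, and $T$ is the time at which $\xi$ first hits $1$. We have $\E\zeta=\lambda^{-\alpha}/(2p-1)$ and $\E\zeta^2<\infty$. Example \ref{ex:sub}, Theorem \ref{thm:renewal} and the gluing lemma give the upper bound.

For the lower bound, follow the proof of Theorem \ref{thm:lower} with $p\pi_\delta$ in place of $\pi_\delta$. A burst is now a block of $2k$ events of $N$ whose inter-event times are at most $\delta$ and which are all upward steps of $Q$. Given the past, a block is a burst with probability at least $(p\pi_\delta)^{2k}$. The rest is unchanged, because $2p-1\le1$.
\end{proof}

\appendix
\section{Proofs of Lemmas \ref{lem:dual} and \ref{lem:zaitsev}}\label{sec:A}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
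(1) We use Kantorovich duality for a nonnegative lower semicontinuous cost on a compact metric space \cite[Theorem 5.10]{Vil}. It states that the minimum of $\E d_n(Y,Y')$ over couplings equals the supremum of $\E\psi_0(Y)-\E\psi_1(Y')$ over continuous $\psi_0,\psi_1$ with $\psi_0(y)-\psi_1(y')\le d_n(y,y')$. Given such a pair, put
\[
\Psi(y)=\min_{y'\in\cY}\big(\psi_1(y')+d_n(y,y')\big).
\]
This function is lower semicontinuous by compactness, it is $1$-Lipschitz for $d_n$, and $\psi_0\le\Psi\le\psi_1$. So the minimum is at most $C$.

The sets of couplings with $\E d_n\le C$ are therefore nonempty. They are weakly compact and decrease with $n$, so they have a common element. For this coupling $\E d\le C$, by monotone convergence.

(2) Take a coupling with $\E d(Y,Y')<\infty$, and let $M=Y\vee Y'$. If $M(t)\le(e+t)^2$, then
\[
|Y(t)-Y'(t)|\le\ell(M(t))\,d(Y,Y')\le3\ell(t)\,d(Y,Y').
\]
Otherwise $|Y(t)-Y'(t)|\le M(t)\le M(t)^2/(e+t)^2$. Finally,
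\[
\E\sup_t\frac{M(t)^2}{(e+t)^2}\le C\sum_{i\ge0}4^{-i}\,\E M(2^i)^2<\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:zaitsev}]
Consider a random walk whose step has a finite exponential moment and nondegenerate covariance. Zaitsev's theorem \cite{Zai} gives constants $c,C$ with the following property. For every $n\ge2$, the walk can be coupled with the Gaussian walk of the same mean and covariance so that their maximal distance $\Delta$ over the first $n$ steps satisfies $\E e^{c\Delta}\le n^C$.

Apply this independently on consecutive blocks of lengths $2^{2^i}$, $i\ge0$, and let $\Delta_i$ be the error within block $i$. Then $\P\{\Delta_i>(C+y)2^i\}\le e^{-cy2^i}$, so $\Lambda=\sup_i2^{-i}\Delta_i$ is integrable. At a time $k$ in block $i$, the accumulated error is at most $2^{i+1}\Lambda\le C\Lambda\ell(k)$. Do this for both walks, and glue the two couplings along the Gaussian walk.
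\end{proof}

\end{document}
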